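\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\calN{\mathcal{N}}
\def\calR{\mathcal{R}}
\def\calD{\mathcal{D}}
\def\SO{\mathrm{SO}}
\def\tr{\mathrm{tr}}
\def\dd{\mathrm{d}}
\def\inner#1#2{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exponential families whose $f$-divergences\\ are functions of three terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $f$-divergences between two hyperboloid distributions depend on the parameters through only three terms, in every dimension. Nielsen and Okamura deduced this from the invariance of the model under a group. We study the inverse problem for arbitrary full minimal exponential families, with no group assumed.

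In the first part, we show that the least number $\tau$ of continuous terms is controlled by the rational infinitesimal symmetries of the log-normalizer, through two bounds which coincide when $\tau\le3$. We then classify the log-normalizers of order $n\ge3$ with $\tau\le3$. There are five types with a spherical, hyperbolic or Euclidean symmetry group, and four types with a rational gradient.

In the second part, we consider families of order $n\ge3$ whose sufficient statistic lives on a connected submanifold of positive codimension, each point of which is a nondegenerate critical point of a linear form. Exactly three of them have $\tau\le3$: the von Mises--Fisher, the isotropic normal and the hyperboloid families. Finally, we prove that if all $f$-divergences of a family with non-quadratic log-normalizer are symmetric on one connected non-flat hypersurface of parameters, then this hypersurface lies in a level set of a quadratic polynomial, and they are symmetric on all its level sets.
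\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Canonical terms of $f$-divergences}

An $f$-divergence~\cite{AS,Cs} between two members of a model with $n$ parameters is a function of $2n$ variables, and it rarely has a closed form. In some models, however, a few expressions in the parameters determine all the $f$-divergences at once. Following~\cite{NO22}, we call these expressions \emph{canonical terms}. The closest earlier results are the following.

\begin{itemize}
\item Nielsen and Okamura~\cite{NO22} showed that three terms suffice for the Poincar\'e distributions, and for the hyperboloid distributions~\cite{Je} in any dimension. For the latter, the terms are the Minkowski products $[\theta,\theta]$, $[\theta',\theta']$ and $[\theta,\theta']$. They form a maximal invariant~\cite{Ea} of the Lorentz group. It follows that all $f$-divergences are symmetric on each leaf $[\theta,\theta]=\mathrm{const}$.

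\item The same authors found a single term for the Cauchy distributions~\cite{NO23}. They recently extended the method to general transformation models, and computed the terms of multivariate location-scale models~\cite{NO26}.

\item Exponential families which are invariant under a given group have been studied by Barndorff-Nielsen et al.~\cite{BBJJ}, Casalis~\cite{Ca}, and Tojo and Yoshino~\cite{TY}.

\item Boissonnat, Nielsen and Nock~\cite{BNN} showed that a Bregman divergence which is symmetric on its whole domain has a quadratic generator.
\end{itemize}

In the first three items the group is given in advance. This leaves open how special the hyperboloid model is. Which other families have three terms? Does a small number of terms force a symmetry, or a geometry on the sample space? Which families have a leaf on which the divergences are symmetric? We are not aware of earlier answers to these questions.

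\subsection{Contributions and paper outline}

We consider a full minimal exponential family of order $n$ with log-normalizer $F$. Let $\tau$ be the least number of continuous terms which determine all its $f$-divergences on some open set of pairs.

In \S\ref{sec:terms}, we prove a converse to the method of maximal invariants (Theorem~\ref{thm:converse}). Groups must be replaced by \emph{rational symmetries}, which are linear relations between $1,\partial_1F,\dots,\partial_nF$ with rational coefficients. A linear system of such relations has a corank $c$ and a degree $\delta$, and we obtain
\[
\tau\ \le\ \min\,(2c+\delta)\ \le\ \tau+\binom{\lfloor\tau/2\rfloor}{2},
\]
where the minimum is over all systems. The proof adapts the descent argument of the Grauert--M\"ulich theorem~\cite{OSS}. Patel, Riedl and Tseng~\cite{PRT} used that theorem to show that a plane algebraic curve whose line sections do not vary maximally has infinitely many automorphisms. Here $F$ is only analytic, and the algebraic structure is part of the conclusion.

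In \S\ref{sec:three}, we classify the log-normalizers with $n\ge3$ and $\tau\le3$ (Theorem~\ref{thm:class} and Table~\ref{tab:types}). Either $F$ has a spherical, hyperbolic or Euclidean symmetry group, or it is given by one of four elementary formulas. This alternative fails for $\tau=4$.

In \S\ref{sec:spaces}, we assume that $n\ge3$ and that the sufficient statistic lives on a nondegenerate submanifold, for instance a connected hypersurface with nowhere vanishing Gauss curvature. Then $\tau\le3$ holds only for the von Mises--Fisher, the isotropic normal and the hyperboloid families (Theorem~\ref{thm:spaces}). Thus a property of the divergences alone singles out the three classical geometries of constant curvature, with one family on each.

In \S\ref{sec:sym}, we show that a single non-flat hypersurface with symmetric $f$-divergences forces a whole family of such leaves, which are quadrics (Theorem~\ref{thm:leaf}). Under the assumptions of \S\ref{sec:spaces}, this characterizes the von Mises--Fisher and the hyperboloid families. We conclude in \S\ref{sec:concl}.

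\section{The number of canonical terms of an exponential family}\label{sec:terms}

\subsection{Exponential families and their $f$-divergences}

In this subsection, we define the number of terms and express it as a rank.

Passing to a sufficient statistic does not change $f$-divergences, so we take the statistic as the observation. An exponential family of order $n$ is then given by a Borel measure $\mu$ on $\bbR^n$ which is not concentrated on an affine hyperplane. We put
\[
L(\theta)=\int e^{\inner{\theta}{x}}\mu(\dd x),\qquad F=\log L,\qquad p_\theta(x)=e^{\inner{\theta}{x}-F(\theta)}.
\]
The parameter space $\Theta$ is the interior of $\{L<\infty\}$, which is assumed nonempty. We use the following standard facts~\cite{BN}. The set $\Theta$ is convex, and $L$ is holomorphic on the tube $\Theta+i\bbR^n$. The restriction of $L$ to an open subset of $\Theta$ determines $\mu$. The Hessian $\nabla^2F$ is positive-definite, so $\nabla F$ is an open map.

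We say that $F(\theta)$ and $F(A\theta+b)+\inner{a}{\theta}+a_0$ are \emph{equivalent} when $A$ is invertible. They describe the same model in different affine coordinates. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, let
\[
D_f[p_\theta:p_{\theta'}]=\int p_\theta\, f(p_{\theta'}/p_\theta)\,\dd\mu\in[0,\infty].
\]

\begin{definition}[Number of terms]
We denote by $\tau$ the least $r$ for which there are a nonempty open set $U\subset\Theta\times\Theta$ and a continuous map $S:U\to\bbR^r$ such that every $f$-divergence is a function of $S$ on $U$.
\end{definition}

We write a pair as $(\theta,\theta')=(\theta,\theta+v)$, and we put
\[
\kappa_j(\theta,v)=\frac{\dd^j}{\dd t^j}\Big|_{t=0}F(\theta+tv),\qquad j\ge2.
\]

\begin{lemma}\label{lem:rank}
(i) Two pairs have the same $f$-divergences for all $f$ if and only if they have the same $\kappa_j$ for all $j\ge2$, that is, if and only if their functions $t\mapsto F(\theta+tv)$ differ by an affine function.

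(ii) The number $\tau$ is the maximal rank of the system of differentials $(\dd\kappa_j)_{j\ge2}$.
\end{lemma}

\begin{proof}
(i) Let $\Lambda=\log(p_{\theta+v}/p_\theta)$. Then $D_f=E_\theta[f(e^\Lambda)]$ and
\[
\log E_\theta[e^{t\Lambda}]=F(\theta+tv)-(1-t)F(\theta)-tF(\theta+v).
\]
This function is analytic near $[0,1]$ and vanishes at $0$ and $1$, so it carries the same information as $(\kappa_j)_{j\ge2}$. It determines the law of $\Lambda$, hence every $D_f$. Conversely, it is determined by the divergences with $f(u)=1-u^t$, $0<t<1$.

(ii) Let $\rho$ be the maximal rank. By analyticity, it is attained on a dense open set. Around a point of this set, take a coordinate cube whose first $\rho$ coordinates are among the $\kappa_j$. On the cube, all the $\kappa_j$ depend only on these $\rho$ coordinates, so $\tau\le\rho$ by (i). Conversely, given $S:U\to\bbR^r$, take such a cube inside $U$ and fix its other coordinates. By (i), $S$ is injective on this slice of dimension $\rho$. Invariance of domain gives $r\ge\rho$.
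\end{proof}

\subsection{Rational symmetries}

In this subsection, we define the symmetries which will replace the group. Let
\[
g=(1,\nabla F):\Theta\to\bbR^{n+1}.
\]
Since $\nabla F$ is open, the values of $g$ on any nonempty open set span $\bbR^{n+1}$.

\begin{definition}[Symmetries]
A \emph{rational symmetry} is a vector $\xi=(\xi_0,\xi')\in\bbR(\theta)^{n+1}$ of rational functions such that
\[
\inner{\xi}{g}=\xi_0+\inner{\xi'}{\nabla F}=0.
\]
It is called \emph{polynomial} or \emph{affine} if its entries are.
\end{definition}

The affine symmetries are those which come from groups.

\begin{lemma}\label{lem:flow}
Let $\xi$ be an affine symmetry, and let $(\Phi_r)_{r\in\bbR}$ be the flow of the vector field $\xi'$. Then $\Phi_r(\Theta)=\Theta$, and $F\circ\Phi_r-F$ is affine. If $\xi_0=0$, then $F\circ\Phi_r=F$.
\end{lemma}

\begin{proof}
For $\theta$ in a small ball and small $r$, we have $F(\Phi_r\theta)=F(\theta)-\int_0^r\xi_0(\Phi_a\theta)\,\dd a$, and the integral is affine in $\theta$. Both sides are logarithms of Laplace transforms of measures. These measures coincide, so the identity holds on $\bbR^n$, with values in $(-\infty,\infty]$. The group law extends it to all $r$.
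\end{proof}

\begin{definition}[Systems of symmetries]
A \emph{system} is a linear subspace $\calN$ of $\bbR(\theta)^{n+1}$, over $\bbR(\theta)$, which consists of symmetries. Its \emph{corank} is $c=n-\dim\calN\ge0$. Its \emph{Pl\"ucker vector} is the exterior product of a basis, rescaled so that its coordinates are polynomials with no common factor. Its \emph{degree} $\delta$ is the largest degree of these polynomials. The zero system has degree $0$.
\end{definition}

For example, the infinitesimal Lorentz transformations span a system with $c=1$ and $\delta=1$ for the hyperboloid family. A system of corank $0$ exists exactly when $\nabla F$ is rational. In that case we write $\nabla F=G/P$, where the entries of $(P,G)$ are polynomials with no common factor. Up to order and signs, $(P,G)$ is the Pl\"ucker vector.

\subsection{From canonical terms to symmetries}

In this subsection, we first compute $\tau$ from the relations satisfied by $g$ along a generic line. We then show that these relations come from symmetries.

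Let $\mathcal A$ be the ring of real analytic functions of $\theta\in\Theta$, and let $K$ be the field of fractions of $\mathcal A[v_1,\dots,v_n]$. Let $\gamma\in K[[t]]^{n+1}$ be the Taylor series of $g(\theta+tv)$ in $t$. We put
\[
\calR=\{p\in K[t]^{n+1}:\inner{p}{\gamma}=0\},\qquad \calR_e=\{p\in\calR:\deg p\le e\}.
\]

We recall the notion of a minimal basis~\cite{Fo}. Let $V$ be a subspace of dimension $m$ of $K(t)^{n+1}$. The $K[t]$-module $V\cap K[t]^{n+1}$ is a direct summand of $K[t]^{n+1}$, because the quotient is torsion-free. Choose a basis $p_1,\dots,p_m$ of it with the least sum of the degrees $e_i=\deg p_i$. The leading coefficient vectors are linearly independent, since otherwise one degree could be lowered. Therefore:
\begin{itemize}
\item[(a)] the vectors $t^kp_i$ with $k\ge0$ and $k+e_i\le e$ form a $K$-basis of the elements of degree at most $e$;
\item[(b)] the vector $p_1\wedge\dots\wedge p_m$ has degree $\sum e_i$, and its coordinates have no common factor.
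\end{itemize}
We call the $e_i$ the \emph{indices} of $V$. The module $\calR$ arises in this way from the space $\{p\in K(t)^{n+1}:\inner p\gamma=0\}$, which has dimension $m\le n$. From now on, $e_1,\dots,e_m$ are the indices of this space, and we put $e_i=\infty$ for $m<i\le n$.

\begin{proposition}[Counting the terms]\label{prop:count}
We have $\tau=2n-\dim_K\calR_1=\sum_{i=1}^n\min(e_i,2)$.
\end{proposition}

\begin{proof}
The Jacobian matrix of $(\kappa_j)_{j\ge2}$ has entries in $\mathcal A[v]$, and its rank over $K$ is $\tau$ by Lemma~\ref{lem:rank}. We have
\[
\dd\kappa_j(a,b)=\frac{\dd^j}{\dd t^j}\Big|_{t=0}\inner{a+tb}{\nabla F(\theta+tv)}.
\]
So $(a,b)\in K^{2n}$ is in the kernel if and only if $\inner{a+tb}{\nabla F(\theta+tv)}=\alpha+\beta t$ for some $\alpha,\beta\in K$. This means that $(-\alpha-\beta t,\,a+tb)\in\calR_1$, and it proves the first equality. By (a), $\dim\calR_1=\sum_i\max(2-e_i,0)$, which proves the second.
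\end{proof}

For a system $\calN$, let $\calN^*$ be the $K(t)$-span of the vectors $\xi(\theta+tv)$ with $\xi\in\calN$. It has the same dimension as $\calN$, and it is orthogonal to $\gamma$.

\begin{lemma}\label{lem:restrict}
The sum of the indices of $\calN^*$ is the degree of $\calN$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the Pl\"ucker vector of $\calN$. The substitution $\theta\mapsto\theta+tv$ is an automorphism of $\bbR[\theta,v,t]$, so the coordinates of $\Omega(\theta+tv)$ have no common factor in this ring. By Gauss's lemma, they have none in $\bbR(\theta,v)[t]$, hence none in $K[t]$. Thus $\Omega(\theta+tv)$ equals the vector in (b) up to a factor in $K$. Its degree in $t$ is $\delta$.
\end{proof}

\begin{proposition}[Descent]\label{prop:descent}
Let $e\ge0$ be an integer such that $e+1$ is not among the $e_i$. Then the $K(t)$-span $V$ of $\calR_e$ equals $\calN^*$ for some system $\calN$.
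\end{proposition}

\begin{proof}
By (a), we have $\calR_{e+1}\subset V$. Consider the derivations
\[
T_0=\partial_t-\sum_jv_j\partial_{\theta_j},\qquad T_j=\partial_{v_j}-t\,\partial_{\theta_j}\quad(1\le j\le n).
\]
In the coordinates $(\zeta,v,t)$, where $\zeta=\theta+tv$, they are $\partial_t$ and $\partial_{v_j}$. Hence they annihilate $\gamma$, and they map $\calR_e$ into $\calR_{e+1}$. So $V$ is stable under every $T_j$.

Take the basis of $V$ in reduced row echelon form. If we apply $T_j$ to a basis vector, we get an element of $V$ which vanishes in all pivot positions, and which is therefore zero. Thus every entry $h\in K(t)$ of this basis is annihilated by $T_0,\dots,T_n$.

Write $h$ as a quotient of elements of $\mathcal A[v,t]$. Choose a point $(\theta^0,v^0,t^0)$ with $t^0\ne0$ at which the denominator does not vanish. Near this point, $h$ is a function $\tilde h$ of $\zeta$ alone, and
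\[
\tilde h(\zeta)=h\big(\theta^0,(\zeta-\theta^0)/t^0,t^0\big).
\]
Since $h$ is rational in $v$, the function $\tilde h$ is rational. By analyticity, $h=\tilde h(\theta+tv)$ in $K(t)$.

Each basis vector is therefore of the form $\xi(\theta+tv)$ with $\xi\in\bbR(\theta)^{n+1}$. In the identity $\inner{\xi(\theta+tv)}{\gamma}=0$, we clear the denominators of $\xi$ and put $t=0$. This shows that $\xi$ is a symmetry.
\end{proof}

\begin{theorem}[Converse to the method of maximal invariants]\label{thm:converse}
Consider any exponential family.

(i) Every system of symmetries satisfies $\tau\le2c+\delta$.

(ii) There is a system with $c\le\tau/2$ and $2c+\delta\le\tau+\binom{\lfloor\tau/2\rfloor}{2}$.

In particular, $\tau<2n$ implies that there is a nonzero rational symmetry. Moreover, $\tau\le3$ holds if and only if there is a system with $c=1$ and $\delta\le1$, or with $c=0$ and $\delta\le3$.
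\end{theorem}

\begin{proof}
(i) Let $e_1',\dots,e_{n-c}'$ be the indices of $\calN^*$. By (a) and Lemma~\ref{lem:restrict},
\[
\dim\calR_1\ge\sum_i(2-e_i')=2(n-c)-\delta.
\]
We conclude by Proposition~\ref{prop:count}.

(ii) Suppose that $a$ of the $e_i$ equal $1$ and that $k$ of them lie in $[2,\infty]$. Then $\tau=a+2k$. Let $e\ge1$ be the least integer such that $e+1$ is not among the $e_i$, and take the system given by Proposition~\ref{prop:descent}. The indices of $\calN^*$ are the $e_i$ which do not exceed $e$. Let $l$ be the number of $e_i$ in $[2,e]$. Then $c=k-l\le\tau/2$. Every integer in $[2,e]$ occurs among these $l$ indices, so the $j$-th smallest of them is at most $j+1$. By Lemma~\ref{lem:restrict},
\[
2c+\delta\le2(k-l)+a+\frac{l(l+3)}2=\tau+\binom l2,
\]
and $l\le\lfloor\tau/2\rfloor$.
\end{proof}

\section{The exponential families with three canonical terms}\label{sec:three}

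For $n=1$, we always have $\tau\le2$. For $n=2$, Theorem~\ref{thm:converse} says that $\tau\le3$ exactly when $F$ has a nonzero affine symmetry or a rational gradient with $\delta\le3$. In this section we assume that $n=d+1\ge3$. We write $\theta=(s,y)\in\bbR\times\bbR^d$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Nine types of log-normalizers}

In this subsection, we give three explicit terms for each type in Table~\ref{tab:types}. In the table, $\varphi$ is a function of one variable, and $\alpha,\alpha_i,\beta$ are real numbers. The letters $P_i,\ell,\tilde\ell$ denote real polynomials which are positive on $\Theta$, with $\deg\ell=\deg\tilde\ell=1$. The letters $Q,\tilde Q$ denote real polynomials of degree at most two.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}\hline
Type & Log-normalizer $F$ & Example\\ \hline
(A1) & $\varphi(s^2+\|y\|^2)$ & von Mises--Fisher\\
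(A2) & $\varphi(s^2-\|y\|^2)$, with $s>\|y\|$ on $\Theta$ & hyperboloid, Poincar\'e\\
(A3) & $\|y\|^2/(2s)+\varphi(s)$, with $s>0$ on $\Theta$ & isotropic normal $N(m,\sigma^2I)$\\
(A4) & $\varphi(s+\|y\|^2/2)$ & $(U,Z)$ with $Z\mid U\sim N(Uy,UI)$\\
(A5) & $\|y\|^2/2+\varphi(s)$ & $N(m,I)\ \otimes$ any family of order $1$\\ \hline
(R1) & $\sum\alpha_i\log P_i$, with $\sum\deg P_i\le3$ & $3\times3$ Wishart with fixed shape\\
(R2) & $Q+\sum\alpha_i\log P_i$, with $\sum\deg P_i\le2$ & Example~\ref{ex:nogroup}\\
(R3) & $Q/\ell+\alpha\log\ell+\beta\log\tilde\ell$ & $N(m,\sigma^2I)\ \otimes$ exponential\\
(R4) & $\tilde Q+Q/\ell+\alpha\log\ell$ & $N(m,\sigma^2I)\otimes N(m',I)$\\ \hline
\end{tabular}
\caption{The log-normalizers of order $n\ge3$ with at most three terms, up to equivalence.}\label{tab:types}
\end{table}

\begin{proposition}[Canonical terms]\label{prop:suff}
For each type in Table~\ref{tab:types}, all $f$-divergences are functions of three rational terms defined on the whole of $\Theta\times\Theta$.
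\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rank}, we must determine $F(\theta+tv)$ modulo affine functions of $t$.

If $F=\varphi(q)$ with $q$ quadratic, we take the three coefficients of $q(\theta+tv)$. This covers (A1), (A2) and (A4). For (A5), we take $s$, $s'$ and $\|y-y'\|^2$.

Modulo affine functions, the restriction of $Q/\ell$ to the line is $bt^2/(1+at)$, where $a=\ell(\theta')/\ell(\theta)-1$ and $b$ is its second Taylor coefficient. For $\|y\|^2/(2s)$, we find $b=s'^2\|y'/s'-y/s\|^2/(2s)$. So for (A3) we take $s$, $s'$ and $\|y'/s'-y/s\|^2$.

In (R1)--(R4), a summand $\alpha_i\log P_i$ requires the $\deg P_i$ nonconstant coefficients of $P_i(\theta+tv)/P_i(\theta)$. A quadratic summand requires one term, and so does $\beta\log\tilde\ell$. The summand $Q/\ell+\alpha\log\ell$ requires $a$ and $b$. The total is at most three in each case.
\end{proof}

\subsection{Systems of corank one}

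In this subsection, we show that the first alternative in Theorem~\ref{thm:converse} gives the types (A1)--(A5).

\begin{lemma}\label{lem:quadric}
If $\nabla F\wedge w=0$ for a nonzero affine vector field $w(\theta)=A\theta+b$, then $F$ is equivalent to a function of type (A1), (A2) or (A4).
\end{lemma}

\begin{proof}
On a dense open set $\Theta_0\subset\Theta$, we have $w\ne0$ and $\nabla F=\lambda w$, where $\lambda$ is analytic and does not vanish. Then $\nabla^2F=\lambda A+w(\nabla\lambda)^\top$. Hence the bilinear form $A$ is symmetric and definite on the hyperplane $w(\theta)^\perp=\nabla F(\theta)^\perp$. The $2$-form $B=A-A^\top$ thus satisfies $B\wedge\nabla F(\theta)=0$. The gradients span $\bbR^n$ and $n\ge3$, so $B=0$. Therefore $w=\nabla q$ for a quadratic polynomial $q$, and $\dd F\wedge\dd q=0$.

Since $A$ is definite on a hyperplane, it is definite, or Lorentzian, or semidefinite of rank $n-1$. In the last case, $b$ is not in the image of $A$, because the values of $w$ span $\bbR^n$. After affine changes of $\theta$ and of $q$, the polynomial $q$ is
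\[
s^2+\|y\|^2,\qquad s^2-\|y\|^2,\qquad\text{or}\qquad s+\|y\|^2/2.
\]
The affine vector fields $(\partial_iq)\partial_j-(\partial_jq)\partial_i$ annihilate $F$. By Lemma~\ref{lem:flow}, $\Theta$ and $F$ are invariant under $\SO(n)$ in the first case and under $\SO_0(1,d)$ in the second. In the third case, they are invariant under the maps
\[
(s,y)\mapsto(s-\inner ay-\|a\|^2/2,\ y+a),\qquad a\in\bbR^d.
\]
In the first and third cases, the orbits are the level sets of $q$. In the second case, since $d\ge2$, the definiteness of $A$ on $w(\theta)^\perp$ means that $q(\theta)>0$ for $\theta\in\Theta_0$. The open convex set $\Theta$ thus lies in one component of $\{q>0\}$, say $\{s>\|y\|\}$. There, the orbits are again the level sets of $q$.
\end{proof}

\begin{proposition}\label{prop:corank1}
If there is a system with $c=1$ and $\delta\le1$, then $F$ is equivalent to a function of one of the types (A1)--(A5).
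\end{proposition}

\begin{proof}
The orthogonal complement of the system is a plane with the same Pl\"ucker coordinates, up to order and signs. So there is a nonzero affine map $\Omega:\bbR^n\to\bigwedge^2\bbR^{n+1}$ with
\[
\Omega\wedge\Omega=0,\qquad\Omega\wedge g=0.
\]
The first identity at $\theta$, at $\theta'$ and at their midpoint gives $\Omega(\theta)\wedge\Omega(\theta')=0$. Thus any two of the planes defined by the nonzero values of $\Omega$ have a line in common. It is a classical elementary fact that such planes either all contain one line or all lie in one $3$-dimensional space. The second case is impossible, because $g(\theta)$ lies in the plane $\Omega(\theta)$ and these vectors span $\bbR^{n+1}$.

Hence $\Omega=u\wedge W$, where $u=(u_0,u')\ne0$ is constant and $W$ is an affine map into any chosen complement of $\bbR u$. Wherever $W\ne0$, the vector $g$ is a linear combination of $u$ and $W$.

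Assume first that $u_0\ne0$. We normalize $u_0=1$ and take $W=(0,w)$. Then $(\nabla F-u')\wedge w=0$, and Lemma~\ref{lem:quadric} applies to $F-\inner{u'}{\theta}$.

Assume now that $u_0=0$. After a linear change of coordinates, $u'$ is the direction of the component $\partial_sF$. We take $W=(\ell,0,w)$, and we obtain
\[
\ell\,\nabla_yF=w=Ay+sa+b,
\]
where $\ell$ is a nonzero affine function. Differentiation in $y$ gives $\ell\,\nabla^2_yF+\nabla_yF\,(\nabla_y\ell)^\top=A$. Taking skew-symmetric parts, we see that $\nabla_yF\wedge\nabla_y\ell$ is constant. The values of $\nabla_yF$ fill an open subset of $\bbR^d$ and $d\ge2$, so $\nabla_y\ell=0$.

It follows that $A=\ell(s)\nabla_y^2F$ is symmetric and definite, and that $\ell$ has no zero on $\Theta$. We may assume that $\ell>0$ and that $A$ is positive-definite. We take $A^{-1/2}(Ay+sa+b)$ as the new variable $y$. Then $\nabla_yF=y/\ell(s)$, so $F=\|y\|^2/(2\ell(s))+\varphi(s)$. This gives (A5) if $\ell$ is constant, and (A3) otherwise.
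\end{proof}

\subsection{Systems of corank zero}

In this subsection, we treat rational gradients. Part (ii) of the next lemma is the usual decomposition of a closed rational $1$-form (compare~\cite{CM}), with a bound on the degree.

\begin{lemma}\label{lem:rational}
Let $\nabla F=G/P$, where the entries of $(P,G)$ have no common factor and have degree at most three.

(i) The set $\Theta$ is a connected component of $\{P\ne0\}$.

(ii) Let $P_i$ be the distinct irreducible factors of $P$ over $\bbC$, with multiplicities $m_i$. There are complex numbers $\lambda_i$ and a complex polynomial $E$ such that
\begin{equation}\label{eq:decomp}
F=\sum_i\lambda_i\log P_i+\frac{E}{\prod_iP_i^{m_i-1}},\qquad\deg E\le4-\sum_i\deg P_i.
\end{equation}
\end{lemma}

\begin{proof}
(i) The map $\nabla F$ is holomorphic near $\Theta$ in $\bbC^n$. If $P$ had a zero in $\Theta$, then $G$ would vanish on an open piece of some hypersurface $\{P_i=0\}$, and $P_i$ would divide $G$. So $P$ has no zero in $\Theta$.

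Let $\theta^*\in\partial\Theta$, and consider a line through $\theta^*$ and a point of $\Theta$. By convexity, $\theta^*$ is an endpoint of the interval of convergence of $L$ on this line. By Landau's theorem~\cite[Chapter II]{Wi}, the Laplace transform of a positive measure on $\bbR$ has no analytic continuation through such an endpoint. Hence $P(\theta^*)=0$.

(ii) The form $\omega=\inner{G}{\dd\theta}/P$ is closed on $\bbC^n\setminus\{P=0\}$. The first homology group of this set is generated by small loops, one around each hypersurface $\{P_i=0\}$~\cite[Chapter 4]{Di}. So there are $\lambda_i$ such that $\omega-\sum\lambda_i\,\dd P_i/P_i$ has no periods. It equals $\dd H$ for a holomorphic function $H$.

Near a smooth point of $\{\prod P_j=0\}$ which lies on $\{P_i=0\}$, the Laurent expansion in $P_i$ shows that $H$ has a pole of order at most $m_i-1$. Thus $E=H\prod P_i^{m_i-1}$ is holomorphic outside a set of codimension at least two, and so it is entire.

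Fix $\theta\in\Theta$. For generic $v$, the derivative of $H(\theta+tv)$ is $O(|t|^{3-\deg P})$ as $t\to\infty$ in $\bbC$. Hence $E(\theta+tv)=O(|t|^{4-\sum\deg P_i})$. The homogeneous terms of higher degree in the Taylor series of $E$ at $\theta$ therefore vanish.
\end{proof}

\begin{proposition}\label{prop:corank0}
If there is a system with $c=0$ and $\delta\le3$, then $F$ is equivalent to a function of one of the types (R1)--(R4), (A3) or (A5).
\end{proposition}

\begin{proof}
We go through the factorizations of $P$. When all the $P_i$ can be chosen real, we choose them positive on $\Theta$. Taking real parts in~\eqref{eq:decomp}, we may then assume that $E$ and the $\lambda_i$ are real.

\emph{Case 1: $P$ is constant.} Then $F$ is a polynomial. By Marcinkiewicz's theorem~\cite{Ma}, a polynomial cumulant function has degree at most two. This is (A5).

\emph{Case 2: $P=\ell^2\tilde\ell$ with two distinct linear factors.} Both can be chosen real, and $\deg E\le2$. This is (R3).

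\emph{Case 3: $P=\ell^k$ with $1\le k\le3$.} We take $s=\ell$. Then $\Theta=\{s>0\}$ and $F=\alpha\log s+E/s^{k-1}$ with $\deg E\le3$. For fixed $s$, $F$ is a convex polynomial on $\bbR^d$, so $E$ has no cubic term in $y$. If $k=2$, we write $E=E(0,y)+s\tilde Q$ and obtain (R4).

Let $k=1$ or $k=3$. The matrix $\nabla_y^2F=(A_0+sA_1)/s^{k-1}$ is positive-definite for all $s>0$, so a linear change of $y$ diagonalizes both $A_0$ and $A_1$. Completing the squares gives
\[
F=\sum_{j=1}^d\frac{(y_j+h_j(s))^2}{2\sigma_j(s)}+\varphi(s),\qquad\sigma_j(s)=\frac{s^{k-1}}{a_j+b_js},\qquad a_j,b_j\ge0.
\]
For every $z\in\bbR^d$, the function
\[
\inf_y\big(F(s,y)-\inner zy\big)=\varphi(s)+\sum_j\Big(z_jh_j(s)-\frac{z_j^2}2\sigma_j(s)\Big)
\]
is convex in $s$. Letting $z_j\to\pm\infty$, we see that $\sigma_j''\le0$, and that $h_j''=0$ wherever $\sigma_j''=0$. On the other hand,
\[
\sigma_j''=\frac{2b_j^2}{(a_j+b_js)^3}\quad(k=1),\qquad\qquad\sigma_j''=\frac{2a_j^2}{(a_j+b_js)^3}\quad(k=3).
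\]
Therefore $\sigma_j''=0$ and $h_j$ is affine. Moreover, $\sigma_j$ is constant if $k=1$ and proportional to $s$ if $k=3$. We obtain (A5) and (A3), respectively.

\emph{Case 4: $P$ is squarefree of degree $2$ or $3$.} If all the $P_i$ can be chosen real, then~\eqref{eq:decomp} gives (R2) or (R1). Otherwise, $P$ has two distinct conjugate linear factors $P_1$ and $P_2=\overline{P_1}$. Their residues satisfy $\lambda_2=\overline{\lambda_1}$.

Suppose that the linear part of $P_1$ is a multiple of a real linear form $s$. Then the two logarithms contribute a function of $s$. If $\deg P=3$, the Hessian of $F$ has rank at most two, which is impossible. If $\deg P=2$, then $F$ is the sum of a quadratic polynomial and a function of $s$. Completing the square in $y$ gives (A5).

Suppose now that it is not such a multiple. Then it maps $i\bbR^n$ onto $\bbC$, so $P_1$ has zeros in the tube $\Theta+i\bbR^n$. On the tube, $L$ is holomorphic and $\dd L/L=\inner G{\dd\theta}/P$. So $\lambda_1$ is the order of vanishing of $L$ along $\{P_1=0\}$, and in particular it is real. The two logarithms combine into $\lambda_1\log(P_1\overline{P_1})$, and we obtain (R2) or (R1).
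\end{proof}

\subsection{The classification and some examples}

Theorem~\ref{thm:converse} and Propositions~\ref{prop:suff}, \ref{prop:corank1} and~\ref{prop:corank0} together prove the following.

\begin{theorem}[Families with three canonical terms]\label{thm:class}
An exponential family of order $n\ge3$ has $\tau\le3$ if and only if its log-normalizer is equivalent to a function in Table~\ref{tab:types}. In that case, the three terms can be chosen rational and defined on the whole of $\Theta\times\Theta$.
\end{theorem}

\begin{corollary}[Bounded statistics]\label{cor:bounded}
If $n\ge3$ and $\mu$ has bounded support, then $\tau\le3$ if and only if $\mu$ is rotation-invariant up to equivalence.
\end{corollary}

\begin{proof}
Here $\Theta=\bbR^n$, which excludes (A2) and (A3). The gradient is bounded, which excludes (A4) and (A5). For $v\ne0$, the function $t\mapsto\inner v{\nabla F(tv)}$ is bounded and strictly increasing on $\bbR$. It has different finite limits at $\pm\infty$, so it is not rational. This excludes (R1)--(R4), and only (A1) remains.
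\end{proof}

In the next two examples, $A$ is a diagonal matrix with distinct positive entries.

\begin{example}[Three terms without a continuous group]\label{ex:nogroup}
Let $Z,Z'$ be standard normal vectors and let $U$ be a standard exponential variable, all independent. The law of $A^{1/2}Z+\sqrt{2U}Z'$ has
\[
F(\theta)=\tfrac12\inner\theta{A\theta}-\log(1-\|\theta\|^2),
\]
which is of type (R2). By Lemma~\ref{lem:flow}, the flow of an affine symmetry preserves the unit ball. So $\xi'=B\theta$ with $B$ skew-symmetric. Then $\inner{B\theta}{A\theta}$ must be affine, hence zero. This gives $AB=BA$, and so $B=0$. Thus Theorem~\ref{thm:converse} would be false with affine symmetries only.
\end{example}

\begin{example}[Four terms]
Let $\varphi(\|\theta\|^2)$ be the von Mises--Fisher log-normalizer. Adding Gaussian noise gives $F=\varphi(\|\theta\|^2)+\frac12\inner\theta{A\theta}$, for which $\tau\le4$. By the proof of Corollary~\ref{cor:bounded}, $\varphi'(\|\theta\|^2)$ is not rational. Hence $\nabla F$ is not rational, and an affine symmetry must satisfy $\inner{\xi'}{\theta}=0$. As in Example~\ref{ex:nogroup}, this forces $\xi=0$. So with four terms, a family may have neither an affine symmetry nor a rational gradient.
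\end{example}

\begin{remark}
Theorem~\ref{thm:class} concerns functions which are known to be log-normalizers. We do not determine which functions $\varphi$ and which coefficients in Table~\ref{tab:types} come from a positive measure. For (R1), there are many examples. Wei~\cite[Theorem 1.1]{We} proves that $-\alpha\log P$ is a log-normalizer when $P$ is a complete homogeneous hyperbolic polynomial in $n$ variables and $\alpha>4096n^2$. Each cubic of this kind thus gives families with three terms. Our proofs do not use this result.
\end{remark}

\section{Spherical, Euclidean and hyperbolic sample spaces}\label{sec:spaces}

For data on a manifold, the sufficient statistic usually embeds the sample space in $\bbR^n$. In this section, we show that three terms then determine both the manifold and the family.

\subsection{Symmetries and normal vectors}

In this subsection, we turn polynomial symmetries into equations for the sample space.

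\begin{definition}[Nondegenerate sample spaces]
Let $M\subset\bbR^n$ be a connected embedded $C^\infty$ submanifold with $0<\dim M<n$. We call $M$ \emph{nondegenerate} if each of its points is a nondegenerate critical point of the restriction to $M$ of some linear form. The family \emph{lives on} $M$ if $\mu(\bbR^n\setminus M)=0$ and every nonempty open subset of $M$ has positive measure.
\end{definition}

A hypersurface is nondegenerate exactly when its Gauss curvature never vanishes. We do not assume that $M$ is convex, complete or homogeneous, nor that $\mu$ has a density on $M$.

If $x$ is a nondegenerate critical point of $\inner\nu\cdot$ on $M$, then the map $(x,\nu)\mapsto\nu$ from the normal bundle to $\bbR^n$ is a local diffeomorphism at $(x,\nu)$. A nondegenerate $M$ therefore has the following property.
\begin{itemize}
\item[$(*)$] For every nonzero polynomial $\pi$, the points of $M$ which have a normal vector $\nu$ with $\pi(\nu)\ne0$ are dense in $M$.
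\end{itemize}
We denote by $\xi^{[k]}$ the homogeneous part of degree $k$ of a polynomial $\xi$.

\begin{lemma}\label{lem:symbol}
Suppose that the family lives on $M$, and let $\xi$ be a polynomial symmetry of degree at most $k$. Then $\inner{\xi^{[k]}(\nu)}{(1,x)}=0$ for every $x\in M$ and every normal vector $\nu$ at $x$.
\end{lemma}

\begin{proof}
Consider the differential operator $\calD=\xi_0(\partial_x)+\sum_jx_j\xi_j(\partial_x)$. The identity $\xi_0L+\sum_j\xi_j\partial_jL=0$ holds on the tube, and it says that $\int\calD e^{\inner\theta x}\mu(\dd x)=0$. Fix $\theta\in\Theta$. By Fourier inversion, every $\psi\in C_c^\infty(\bbR^n)$ has the form $\int a(\eta)e^{\inner{\theta+i\eta}x}\dd\eta$ with $a$ rapidly decreasing. Fubini's theorem gives $\int\calD\psi\,\dd\mu=0$.

Let $\nu$ be normal to $M$ at $x^0$. Near $x^0$, choose a smooth function $h$ which vanishes on $M$ and has $\nabla h(x^0)=\nu$. Take $\psi=\chi h^k$, where $\chi$ is a test function supported near $x^0$. On $M$, we have
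\[
\calD\psi=k!\,\chi\,\inner{\xi^{[k]}(\nabla h)}{(1,x)}.
\]
Since $\chi$ is arbitrary, the last factor vanishes $\mu$-almost everywhere near $x^0$. By continuity, it vanishes at $x^0$.
\end{proof}

\subsection{Characterization of the three classical families}

We write $x=(u,z)\in\bbR\times\bbR^d$. The von Mises--Fisher family is generated by the uniform measure on the unit sphere. The isotropic normal family $\{N(m,\sigma^2I_d)\}$ is generated by the image of Lebesgue measure under $z\mapsto(-\|z\|^2/2,z)$. The hyperboloid family is generated by the Lorentz-invariant measure on the sheet $u=-\sqrt{1+\|z\|^2}$.

\begin{theorem}[Three terms and constant curvature]\label{thm:spaces}
Let an exponential family of order $n=d+1\ge3$ live on a nondegenerate submanifold $M$. Then $\tau\le3$ if and only if the family is equivalent to the von Mises--Fisher family on the $d$-sphere, the isotropic normal family on $\bbR^d$, or the hyperboloid family on hyperbolic $d$-space.
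\end{theorem}

\begin{proof}
These families have the types (A1), (A3) and (A2), so they have $\tau\le3$. For the converse, we go through Table~\ref{tab:types}. The hypothesis on $M$ is preserved by equivalence. We write normal vectors as $\nu=(\sigma,\eta)\in\bbR\times\bbR^d$.

\emph{Step 1: types (A4) and (A5) do not occur.} For (A5), the symmetry $\partial_{y_1}F-y_1=0$ and Lemma~\ref{lem:symbol} give $\eta_1=0$ for all normal vectors. This contradicts $(*)$. For (A4), the symmetry $\partial_{y_1}F-y_1\partial_sF=0$ gives $\eta_1u=0$. By $(*)$, $M$ lies in the hyperplane $u=0$, which is impossible.

\emph{Step 2: types (A1) and (A2).} Write $F=\varphi(q)$, where $q(\theta)=\inner\theta{J\theta}$ and $J=\mathrm{diag}(1,\pm I_d)$. The symmetries $J\theta\wedge\nabla F=0$ give $J\nu\wedge x=0$. So the normal space at a point $x\ne0$ of $M$ is $\bbR Jx$. Hence $q$ is constant on $M$. By uniqueness of Laplace transforms, $\mu$ is invariant under $\SO(n)$ or $\SO_0(1,d)$, respectively. For (A1), $\mu$ is therefore uniform on a sphere.

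For (A2), let $C=\{s>\|y\|\}$ and fix $\theta\in\Theta$. The convex function $F$ is constant on the sheet through $\theta$. It is thus bounded above on the convex hull of that sheet, which contains $\theta+C$. It follows that $\mu\{x:\inner ax>0\}=0$ for every $a\in C$, and so $M\subset-\overline C$. If $q$ vanished on $M$, every normal vector at a point $x\neq0$ would satisfy $q(\nu)=0$, contrary to $(*)$. So $\mu$ is an invariant measure on one sheet of a two-sheeted hyperboloid. Such a measure is unique up to a factor, and we obtain the hyperboloid family.

\emph{Step 3: type (A3).} The symmetries $s\nabla_yF-y=0$ give $\eta=\sigma z$. So the normal space is $\bbR(1,z)$, and $u+\|z\|^2/2$ equals a constant $a$ on $M$. Hence $\partial_sL+\frac12\Delta_yL=aL$, which reduces to $\varphi'(s)+d/(2s)=a$. Up to an affine function,
\[
F=\frac{\|y\|^2}{2s}-\frac d2\log s.
\]
This is the isotropic normal family.

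\emph{Step 4: types (R1)--(R4).} Write $\nabla F=G/P$, and let $k$ be the degree of $(P,G)$. The symmetries $P\nabla F-G=0$ give
\[
P^{[k]}(\nu)\,x=G^{[k]}(\nu).
\]
If $P^{[k]}$ were zero, then $G^{[k]}$ would be nonzero and would vanish on all normal vectors, contrary to $(*)$. So $\deg G\le\deg P=k$, and the limit
\[
X(\nu)=\lim_{r\to\infty}(G/P)(r\nu)
\]
exists for generic $\nu$. By $(*)$, a dense set of points of $M$ have the form $X(\nu)$ with $\nu$ generic.

Along a generic ray, the gradient of a logarithmic summand tends to zero, and that of $Q/\ell$ converges. The gradient of a polynomial summand is unbounded unless this summand is affine. So the polynomial summands in (R2) and (R4) are affine. For (R1) and (R2), $X$ is then constant, which is impossible. We are left with (R3). Taking $s=\ell$ and dropping an affine function, we have
\[
F=\frac{\frac12\inner y{Ay}+\inner by+b_0}{s}+\alpha\log s+\beta\log\tilde\ell,\qquad
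X(\nu)=\Big(-\frac{\inner\eta{A\eta}}{2\sigma^2},\ \frac{A\eta}\sigma\Big),
\]
with $A$ symmetric. As $M$ lies in no hyperplane, $A$ is invertible. Thus $u+\frac12\inner z{A^{-1}z}=0$ on $M$. Taking expectations gives
\begin{equation}\label{eq:heat}
2\,\partial_sF+\tr(A^{-1}\nabla_y^2F)+\inner{\nabla_yF}{A^{-1}\nabla_yF}=0.
\end{equation}

Let $w=\nabla_y\tilde\ell$, so that $\nabla_y^2F=A/s-\beta ww^\top/\tilde\ell^{\,2}$. Suppose that $\beta w\ne0$. By Lemma~\ref{lem:rational}(i), $\Theta$ is the wedge $\{s>0,\ \tilde\ell>0\}$. Letting $s\to0$ with $\tilde\ell$ fixed shows that $A$ is positive-definite. Letting $\tilde\ell\to0$ with $s$ fixed shows that $\beta<0$. Now~\eqref{eq:heat} is an identity of rational functions, and its left side has a double pole along $\{\tilde\ell=0\}$ with coefficient
\[
\beta(\beta-1)\inner w{A^{-1}w}>0.
\]
This is a contradiction. Hence $\beta w=0$. Then $A$ is positive-definite and $F$ is equivalent to a function of type (A3), so Step 3 applies.
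\end{proof}

\begin{remark}
The bound three cannot be raised. The product of two univariate normal families lives on a nondegenerate surface in $\bbR^4$, and it has $\tau\le4$ because each factor has two terms. Nondegeneracy cannot be dropped either. The $3\times3$ Wishart family with two degrees of freedom lives on a conical hypersurface and is of type (R1).
\end{remark}

\section{Symmetric $f$-divergences on a hypersurface}\label{sec:sym}

In this section, we prove a converse to the symmetry on leaves observed in~\cite{NO22}. The order is any $n\ge2$. We start with an interpolation lemma. Its case $h=0$ is close to the characterization of quadrics by the Joachimsthal integral of billiards, due to Arnold and Tabachnikov~\cite{AT}.

\begin{lemma}\label{lem:interp}
Let $\Sigma\subset\bbR^n$ be a set contained in no affine hyperplane. Suppose that $h:\Sigma\to\bbR$ and $\eta:\Sigma\to\bbR^n$ satisfy
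\begin{equation}\label{eq:trapezoid}
2\big(h(\theta')-h(\theta)\big)=\inner{\eta(\theta)+\eta(\theta')}{\theta'-\theta},\qquad\theta,\theta'\in\Sigma.
\end{equation}
Then there is a polynomial $Q$ of degree at most two with $Q=h$ and $\nabla Q=\eta$ on $\Sigma$.
\end{lemma}

\begin{proof}
Put $X(\theta)=(1,\theta)$ and $Y(\theta)=(2h(\theta)-\inner{\eta(\theta)}\theta,\ \eta(\theta))$. Then~\eqref{eq:trapezoid} reads $\inner{Y(\theta)}{X(\theta')}=\inner{X(\theta)}{Y(\theta')}$. Choose points $\theta^{(i)}\in\Sigma$ such that the $X(\theta^{(i)})$ form a basis of $\bbR^{n+1}$. Define the matrix $B$ by $BX(\theta^{(i)})=Y(\theta^{(i)})$. It is symmetric, and pairing with the basis shows that $Y=BX$ on $\Sigma$. We take $Q=\frac12\inner{BX}X$.
\end{proof}

\begin{theorem}[Rigidity of a symmetric leaf]\label{thm:leaf}
Suppose that $F$ is not a quadratic polynomial. Let $\Sigma\subset\Theta$ be a connected $C^\infty$ hypersurface which is not contained in a hyperplane, and on which every $f$-divergence is symmetric. Then there are polynomials $q$ and $Q$, with $\deg q=2$ and $\deg Q\le2$, such that
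\[
\Sigma\subset\{q=0\}\qquad\text{and}\qquad\dd(F-Q)\wedge\dd q=0\ \text{ on }\Theta.
\]
Moreover, $\tau\le4$, and every $f$-divergence is symmetric on every level set of $q$ in $\Theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the polynomial $Q$.} Let $\theta,\theta'\in\Sigma$ and $v=\theta'-\theta$. By Lemma~\ref{lem:rank}(i),
\[
F(\theta+tv)-F(\theta'-tv)=(1-2t)\big(F(\theta)-F(\theta')\big).
\]
The derivative at $t=0$ gives~\eqref{eq:trapezoid} for $h=F$ and $\eta=\nabla F$. Let $Q$ be given by Lemma~\ref{lem:interp}, and put $\Psi=F-Q\ne0$. Then $\Psi$ and $\nabla\Psi$ vanish on $\Sigma$. The identity above also holds for $Q$, so
\begin{equation}\label{eq:chord}
\Psi(\theta+tv)=\Psi(\theta'-tv),\qquad0\le t\le1.
\end{equation}

\emph{Step 2: the quadric.} Let $k\ge2$ be the least order of vanishing of the analytic function $\Psi$ at a point of $\Sigma$. Its derivatives of order $k-1$ vanish on $\Sigma$. Hence at $\theta\in\Sigma$ its derivative of order $k$ is a form $\pm\inner{\eta(\theta)}{\cdot}^k$, where $\eta(\theta)$ is a normal vector, defined up to sign and possibly zero. By~\eqref{eq:chord},
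\begin{equation}\label{eq:abs}
|\inner{\eta(\theta)}{\theta'-\theta}|=|\inner{\eta(\theta')}{\theta-\theta'}|,\qquad\theta,\theta'\in\Sigma.
\end{equation}

If $\eta(\theta)\ne0$, then~\eqref{eq:abs} shows that $\eta\ne0$ at every point of $\Sigma$ outside the tangent hyperplane at $\theta$. The open subset of $\Sigma$ on which the second fundamental form is nonzero is nonempty, and it lies in no hyperplane. So there is a small connected open set $\Sigma_0\subset\Sigma$ on which both $\eta$ and the second fundamental form are nonzero. After shrinking it, $\Sigma_0$ is an open piece of the regular zero set of a derivative of $\Psi$ of order $k-1$. Thus $\Sigma_0$ is analytic, and we can choose $\eta$ analytic on it.

By analyticity, the two inner products in~\eqref{eq:abs} are either equal on all of $\Sigma_0\times\Sigma_0$ or opposite on all of it. Take a curve $\theta(r)$ in $\Sigma_0$ with $a=\inner{\eta(\theta(0))}{\ddot\theta(0)}\ne0$. For the pair $(\theta(0),\theta(r))$, both products are $ar^2/2+O(r^3)$. So they are equal, which is~\eqref{eq:trapezoid} with $h=0$. Lemma~\ref{lem:interp} gives a polynomial $q$ with $q=0$ and $\nabla q=\eta$ on $\Sigma_0$. It has degree two, since $\Sigma_0$ is not flat.

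Now fix any $\theta'\in\Sigma$. For $\theta\in\Sigma_0$, we have $\inner{\nabla q(\theta)}{\theta'-\theta}=2q(\theta')+\inner{\nabla q(\theta')}{\theta-\theta'}$. By~\eqref{eq:abs} and analyticity,
\[
2q(\theta')+\inner{\nabla q(\theta')}{\theta-\theta'}=\pm\inner{\eta(\theta')}{\theta-\theta'},\qquad\theta\in\Sigma_0,
\]
with a fixed sign. Both sides are affine in $\theta$, so they agree on $\bbR^n$. Putting $\theta=\theta'$ gives $q(\theta')=0$. Hence $\Sigma\subset\{q=0\}$.

\emph{Step 3: the differential identity.} Choose two close points $\zeta^0\pm v^0$ of $\Sigma_0$ whose chord is not tangent to $\Sigma_0$, with $\nabla q(\zeta^0)\ne0$. The polynomial $q(\zeta^0+tv^0)$ has the simple roots $\pm1$, so $v^0\perp\nabla q(\zeta^0)$.

Let $(\zeta,v)$ be close to $(\zeta^0,v^0)$, with $v\perp\nabla q(\zeta)$. Then $q(\zeta+tv)$ is even in $t$ and has two opposite roots near $\pm1$. The corresponding points lie in $\Sigma_0$, which is open in $\{q=0\}$. By~\eqref{eq:chord}, $\Psi(\zeta+tv)$ is even in $t$, so $v\perp\nabla\Psi(\zeta)$. For $\zeta$ near $\zeta^0$, these vectors $v$ fill an open subset of $\nabla q(\zeta)^\perp$. Thus $\dd\Psi\wedge\dd q=0$ near $\zeta^0$, and hence on $\Theta$.

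\emph{Step 4: the consequences.} Near a point where $\nabla q\ne0$, we now have $F=Q+\varphi(q)$, which gives $\tau\le4$. Let $\zeta\pm v\in\Theta$ be two points with the same value of $q$, so that $q(\zeta+tv)$ is even in $t$. By Lemma~\ref{lem:rank}(i), it suffices to show that $\Psi(\zeta+tv)$ is even.

If $\nabla q(\zeta)\ne0$, this holds for small $t$, and then on the whole segment by analyticity. If $\nabla q(\zeta)=0$, the Hessian $A$ of $q$ has rank at least two, since otherwise $\{q=0\}$ would consist of at most two hyperplanes. We choose $w$ with $Aw\ne0$ and $Aw\perp v$, apply the previous case to $\zeta+\epsilon w$, and let $\epsilon\to0$.
\end{proof}

\begin{corollary}[Characterization by one symmetric leaf]
Let an exponential family of order $n\ge3$ live on a nondegenerate submanifold. Its $f$-divergences are all symmetric on some connected $C^\infty$ hypersurface of $\Theta$ not contained in a hyperplane if and only if it is equivalent to the von Mises--Fisher family or to the hyperboloid family.
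\end{corollary}

\begin{proof}
For these two families, $F=\varphi(q)$, and the level sets of $q$ are such hypersurfaces by Lemma~\ref{lem:rank}(i).

Conversely, $F$ is not quadratic, because $\mu$ is singular. Take $q$ and $Q$ from Theorem~\ref{thm:leaf}, with Hessians $A\ne0$ and $B$. The coordinates of the identity $\nabla q\wedge\nabla F-\nabla q\wedge\nabla Q=0$ are polynomial symmetries of degree at most two. Lemma~\ref{lem:symbol} with $k=2$ gives $A\nu\wedge B\nu=0$ for all normal vectors $\nu$. By $(*)$, this holds for all $\nu\in\bbR^n$.

Write $B\nu=\lambda(\nu)A\nu$ whenever $A\nu\ne0$. If $A\nu$ and $A\nu'$ are independent, then $\lambda(\nu)=\lambda(\nu+\nu')=\lambda(\nu')$. So $B=\lambda A$ for a constant $\lambda$ when $A$ has rank at least two. If $A$ has rank one, then the image of $B$ lies in that of $A$, and $B=\lambda A$ because both are symmetric.

Thus $Q-\lambda q$ is affine. After subtracting it from $F$, we have $\nabla F\wedge\nabla q=0$. We conclude by Lemma~\ref{lem:quadric} and by Steps 1 and 2 of the proof of Theorem~\ref{thm:spaces}.
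\end{proof}

\section{Conclusion}\label{sec:concl}

For a full minimal exponential family, any reduction in the number of terms of the $f$-divergences requires rational symmetries of the log-normalizer (\S\ref{sec:terms}). For three terms and order at least three, this leads to nine types of log-normalizers (\S\ref{sec:three}). On a nondegenerate sample manifold, only the von Mises--Fisher, the isotropic normal and the hyperboloid families remain (\S\ref{sec:spaces}). The first and the last of these are also characterized, in the same setting, by one non-flat leaf with symmetric divergences (\S\ref{sec:sym}). The two properties found in~\cite{NO22} therefore come close to defining the hyperboloid distributions.

We have not classified the families with four terms, although Theorem~\ref{thm:converse} reduces this question to systems with $2c+\delta\le5$. Models which are not full exponential families, such as the Cauchy model, are outside the scope of our method.

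\begin{thebibliography}{99}

\bibitem{AS} S.~M. Ali and S.~D. Silvey. A general class of coefficients of divergence of one distribution from another. \emph{J. Roy. Statist. Soc. Ser. B}, 28:131--142, 1966.

\bibitem{AT} M.~Arnold and S.~Tabachnikov. Remarks on Joachimsthal integral and Poritsky property. \emph{Arnold Math. J.}, 7, 2021.

\bibitem{BN} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem{BBJJ} O.~Barndorff-Nielsen, P.~Bl{\ae}sild, J.~L. Jensen and B.~J{\o}rgensen. Exponential transformation models. \emph{Proc. Roy. Soc. London Ser. A}, 379:41--65, 1982.

\bibitem{BNN} J.-D. Boissonnat, F.~Nielsen and R.~Nock. Bregman Voronoi diagrams. \emph{Discrete Comput. Geom.}, 44:281--307, 2010.

\bibitem{Ca} M.~Casalis. Familles exponentielles naturelles sur $\bbR^d$ invariantes par un groupe. \emph{Internat. Statist. Rev.}, 59:241--262, 1991.

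\bibitem{CM} D.~Cerveau and J.-F. Mattei. \emph{Formes int\'egrables holomorphes singuli\`eres}. Ast\'erisque 97, 1982.

\bibitem{Cs} I.~Csisz\'ar. Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Sci. Math. Hungar.}, 2:299--318, 1967.

\bibitem{Di} A.~Dimca. \emph{Singularities and Topology of Hypersurfaces}. Springer, 1992.

\bibitem{Ea} M.~L. Eaton. \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989.

\bibitem{Fo} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13:493--520, 1975.

\bibitem{Je} J.~L. Jensen. On the hyperboloid distribution. \emph{Scand. J. Statist.}, 8:193--206, 1981.

\bibitem{Ma} J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44:612--618, 1939.

\bibitem{NO22} F.~Nielsen and K.~Okamura. Information measures and geometry of the hyperbolic exponential families of Poincar\'e and hyperboloid distributions. arXiv:2205.13984, 2022.

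\bibitem{NO23} F.~Nielsen and K.~Okamura. On $f$-divergences between Cauchy distributions. \emph{IEEE Trans. Inform. Theory}, 69:3150--3171, 2023.

\bibitem{NO26} F.~Nielsen and K.~Okamura. Group invariance of $f$-divergences and the Fisher--Rao distance. arXiv:2606.25790, 2026.

\bibitem{OSS} C.~Okonek, M.~Schneider and H.~Spindler. \emph{Vector Bundles on Complex Projective Spaces}. Birkh\"auser, 1980.

\bibitem{PRT} A.~Patel, E.~Riedl and D.~Tseng. Moduli of linear slices of high degree smooth hypersurfaces. arXiv:2005.03689, 2020.

\bibitem{TY} K.~Tojo and T.~Yoshino. Harmonic exponential families on homogeneous spaces. \emph{Information Geometry}, 4:215--243, 2021.

\bibitem{We} D.~Wei. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592, 2026.

\bibitem{Wi} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

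\end{thebibliography}

\end{document}
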